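# Norm Free Generalization Bounds for Non Linear Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study metric learning with a single layer embedding when neither the weights nor the width are restricted. The known width independent bounds for non linear embeddings control a norm of the weights, and we ask whether this is necessary. We show that the answer depends on the activation, and determine the Rademacher complexity up to constants for every Lipschitz activation with finitely many convex and concave pieces. For features in $\mathbb R^d$ and a fixed accuracy, the required number of samples is of order $d$, of order $d^2$, or infinite. The sigmoid, the leaky ReLU and the ReLU represent the three cases. For the leaky ReLU with slope $\alpha\le 1/2$ the exact order is $d^2\alpha^{-2}\log(1/\alpha)$, with no assumptions on the data. The main tool is an exact representation of a clipped distance of any width through a random product of about $d/\alpha^2$ neurons.

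## 1 Introduction

In metric learning one observes labeled pairs $((x_i,x_i'),y_i)$, $i\le n$, with $x_i,x_i'\in\mathbb R^d$. The goal is a distance that is small on the pairs labeled as similar and large on the others. Kozdoba and Mannor (2021) studied the distances

$$\rho_A(x,x')=\frac1k\big\|\phi(A^tx)-\phi(A^tx')\big\|_2^2, \tag{1}$$

where $A\in\mathbb R^{d\times k}$ has columns $a_1,\dots,a_k$ and the activation $\phi$ acts coordinatewise. They proved that if $\|a_j\|_2\le a$ and the features have norm at most $b$, then the Rademacher complexity is at most $1/n+a^2b^2\|\phi\|_{Lip}^2/\sqrt n$, up to logarithmic factors. The width $k$ does not appear. This agrees with their experiments, in which unregularized training did not overfit as $k$ grew.

We ask whether the norm can be removed as well. In classification it cannot, because a wide layer with arbitrary weights fits any labels. The distance (1), however, is a sum of squares, and its neurons cannot cancel each other.

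Let $\mathfrak R_n(\phi)$ be the worst case Rademacher complexity of the family of *all* distances (1), over all $k$ and $A$. The distances are clipped at the level $T$ where the loss saturates. Section 2 gives the formal definition.

### 1.1 Bounds for the Leaky ReLU

Let $\phi_\alpha(t)=\max(t,\alpha t)$ with $0<\alpha\le1$. Our first result, Theorem 1, is

$$\mathfrak R_n(\phi_\alpha)\asymp\sqrt{\frac dn}+(1-\alpha)\min\left\{1,\ \frac d\alpha\sqrt{\frac{\log(2/\alpha)}{n}}\right\}, \tag{2}$$

with absolute constants. Thus a family with arbitrarily many unconstrained parameters generalizes at a parametric rate under every distribution. The rate is not that of the linear case. A leaky ReLU distance is within a factor $\alpha^{-2}$ of a linear one, yet any fixed $\alpha<1$ changes the effective dimension from $d$ to $d^2$.

### 1.2 Bounds for General Activations

Let $s_\pm$ be the limiting slopes of $\phi$ at $\pm\infty$. We measure the non linearity of $\phi$ at scale $r$ by

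$$\omega(r)=\sup_{0\le z\le r}\ \sup_{t,t'}\big|\phi(t+z)-\phi(t)-\phi(t'+z)+\phi(t')\big|. \tag{3}$$

Theorem 5 shows that if $\phi$ is bounded or $s_+s_->0$, then for $n\ge d^2$

$$\mathfrak R_n(\phi)\asymp_{\phi,T}\big(1+\omega(\sqrt d)\big)\sqrt{d/n}. \tag{4}$$

In all other cases, including ReLU, GELU and softplus, $\mathfrak R_n(\phi)$ has its largest possible value for every $n$, already when $d=2$.

### 1.3 Methods

With bounded weights, (1) is an average of bounded functions, and so it is no more complex than a single neuron. With unbounded weights this reduction fails, because clipping does not commute with averaging. Indeed, by (2), the family is then much richer than a single neuron.

We instead take each neuron a Poisson number of times, at a rate proportional to its leverage score, and *multiply* the sampled terms. The clipped distance is exactly a Lipschitz function of the expected product. The product has about $d/\alpha^2$ factors, whatever $k$ is.

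For (4) we split the activation into a bounded part and an almost linear part. The cross term is handled by chaining, along approximations obtained from the minimax theorem.

### 1.4 Contributions

**(i)** We prove distribution free bounds for leaky ReLU metric learning that depend on neither the width nor the weights. They are sharp in $n$, $d$ and $\alpha$ simultaneously. **(ii)** Among the Lipschitz activations with finitely many convex and concave pieces, we characterize those that admit such bounds. **(iii)** For each of these we determine the rate, with no logarithmic gaps.

Sections 2–4 contain background, related work and notation. Section 5 states the results and proves the Poisson representation. Section 6 gives examples and Section 7 concludes. The remaining proofs are in the Supplementary Material.

## 2 Metric Learning Background

The labeled pairs are drawn independently from an arbitrary distribution. The loss $\ell(\rho,y)\in[0,1]$ is assumed to be $\lambda$-Lipschitz in $\rho$, and constant in $\rho$ on $[T,\infty)$.

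The main example is the margin loss of Kozdoba and Mannor, with thresholds $0<S<D$. It equals $\min(1,\lambda(\rho-S)_+)$ on similar pairs and $\min(1,\lambda(D-\rho)_+)$ on the others. Here $T=\max(D,S+1/\lambda)$.

For $\mathcal A\subset\mathbb R^n$ let $\mathfrak R(\mathcal A)=\frac1n\mathbb E\sup_{f\in\mathcal A}\langle\sigma,f\rangle$, where $\sigma$ is a vector of independent uniform signs. Writing $\wedge$ for the minimum, define

$$\mathfrak R_n(\phi)=\sup_{(x_i,x_i')_{i\le n}}\mathfrak R\Big(\Big\{\Big(\tfrac1T\rho_A(x_i,x_i')\wedge1\Big)_{i\le n}\ :\ k\ge1,\ A\in\mathbb R^{d\times k}\Big\}\Big).$$

This quantity is at most $1/2$. By symmetrization and contraction (Mohri et al., 2018, Theorem 3.3 and Lemma 5.7), with probability at least $1-\delta$ the expected loss exceeds the empirical loss by at most

$$2\lambda T\,\mathfrak R_n(\phi)+\sqrt{\log(1/\delta)/(2n)},$$

simultaneously for all $k$ and $A$.

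In the proofs we take $T=1$. In general this amounts to rescaling $\phi$. For $\phi_\alpha$ one can rescale $A$ instead, so $\mathfrak R_n(\phi_\alpha)$ does not depend on $T$.

## 3 Literature

Norm based bounds for linear metric learning were given by Verma and Branson (2015) and Cao et al. (2016). The non linear setting used here is that of Kozdoba and Mannor (2021). Their proof by subsampling of coordinates is the starting point of our Lemma 3. Later work treats norm bounded kernel metrics (Tatli et al., 2025) and deep ReLU networks of controlled size (Zhou et al., 2024). Counting parameters, as in Bartlett et al. (2019), avoids norms for piecewise linear activations. It gives $\sqrt{kd/n}$ up to logarithms, which grows with the width.

The closest work in spirit is that of Gamarnik, Kızıldağ and Zadik (2021). They obtain width independent guarantees for two layer networks with non negative output weights, by showing that a small training error forces a small outer norm. Their results require assumptions on the input distribution, and ours do not.

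Two special cases of (4) follow from known arguments, and we do not claim them as new. For bounded $\phi$, the convex hull argument of Schapire et al. (1998) applies. For linear $\phi$, one can project on a Gaussian direction. Arvanitakis et al. (2026) used such a projection to obtain optimal margin bounds for embeddings of a finite set, improving on Alon et al. (2024). Neither argument can give (2), since both produce the rate $\sqrt{d/n}$. We know of no earlier distribution free bound for an unbounded non linear activation that is independent of both width and weights.

We also borrow several techniques. Sampling by leverage scores, or sensitivities, is standard in sparsification (Spielman and Srivastava, 2011; Langberg and Schulman, 2010). We compare directions using random hyperplanes, as in Goemans and Williamson (1995). Trimming outliers by the minimax theorem is familiar from robust statistics (Steinhardt et al., 2018). The logarithm in the lower bound of (2) comes from a theorem of Csikós, Kupavskii and Mustafa (2018).

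## 4 Notation

We view vectors in $\mathbb R^n$ as functions on $[n]=\{1,\dots,n\}$ and operate on them pointwise. The uniform probability measure on $[n]$ is $P$, and $Qf=\int f\,dQ$. Set $u_i=x_i-x_i'$, and write $\langle a,u\rangle$ for the vector $(\langle a,u_i\rangle)_{i\le n}$. Let $\mathcal M$ be the cone of vectors $q(i)=u_i^tMu_i$ with $M\succeq0$.

The letters $C,c$ denote positive constants, and $\asymp$ denotes equality up to constants. These are absolute unless stated otherwise. The variable $\xi$ is a standard Gaussian.

An activation is **tame** if it is non constant and Lipschitz, and $\mathbb R$ splits into finitely many intervals on each of which it is convex or concave. Its right derivative $\phi'$ is then bounded and piecewise monotone. Hence $s_\pm=\lim_{t\to\pm\infty}\phi'(t)$ exist. We write $L=\|\phi\|_{Lip}$.

Let $\mathcal N$ denote covering numbers. A class $\mathcal H$ of $[-1,1]$-valued functions has **entropy dimension** at most $V$ if

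$$\log\mathcal N(\mathcal H,\varepsilon,L_1(Q))\le V\log(2/\varepsilon) \tag{5}$$

for all probability measures $Q$ and all $0<\varepsilon\le1$. We use four standard facts.

**(F1) Entropy** (van der Vaart and Wellner, 1996, Section 2.6). If $\vartheta:\mathbb R\to[-1,1]$ is monotone, then $\{x\mapsto\vartheta(\langle a,x\rangle):a\in\mathbb R^d\}$ has entropy dimension $O(d)$. The bound passes to Lipschitz combinations of boundedly many such classes. In particular it holds for $\vartheta$ of bounded variation, with a constant depending on the variation. By covering in $L_1(Q\times ds)$, it also holds for the *segment averages*

$$i\mapsto\int_0^1\vartheta\big(\langle a,sx_i+(1-s)x_i'\rangle\big)\,ds .$$

**(F2) Dudley's bound** (ibid., Section 2.2). Let $V\ge1$. If $\mathcal A$ lies in the Euclidean unit ball and $\log\mathcal N(\mathcal A,\varepsilon,\ell_2)\le V\log(2/\varepsilon)$ for $\varepsilon\le 1$, then $\mathbb E\sup_{f\in\mathcal A}|\langle\sigma,f\rangle|\le C\sqrt V$. Hence (5) for $Q=P$ gives $\mathfrak R(\mathcal H)\le C\sqrt{V/n}$. If (5) holds for all measures, symmetrization gives a probability measure $Q$ on at most $CV/\delta^2$ points with $\sup_{f\in\mathcal H}|Pf-Qf|\le\delta$.

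**(F3) Contraction** (Maurer, 2016). If $\Phi$ is Lipschitz and each $f_l$ ranges over $\mathcal A_l$, then the vectors $\Phi(f_1,\dots,f_m)$ have complexity at most $\sqrt2\,\|\Phi\|_{Lip}\sum_l\mathfrak R(\mathcal A_l)$.

**(F4) Shattering.** We say that $N$ pairs are *shattered with gap $\gamma$* if there is a level $t$ with the following property. For each subset of the pairs, some $\rho_A\wedge1$ is at least $t+\gamma$ on the subset and at most $t$ off it. In that case

$$\mathfrak R_n(\phi)\ge c\gamma\sqrt{\min(1,N/n)}.$$

To see this, assume $N\le n$, repeat each pair $\lfloor n/N\rfloor$ times, fill the sample with the pair $(0,0)$, and apply Khintchine's inequality.

Finally, we record the linear case. If $g\sim N(0,M)$, then $\mathbb E\exp(-\langle g,u\rangle^2/2)=(1+q)^{-1/2}$. So $(1+q)^{-1/2}$ lies in the closed convex hull of a class of entropy dimension $O(d)$. Since $q\wedge1$ is a Lipschitz function of it and $\mathcal M$ is a cone,

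$$\mathfrak R(\{q\wedge K:q\in\mathcal M\})\le CK\sqrt{d/n}\qquad\text{for all }K>0. \tag{6}$$

## 5 Results

Section 5.1 treats the leaky ReLU and Section 5.2 treats general activations. Both use the identity

$$\phi(\langle a,x_i\rangle)-\phi(\langle a,x_i'\rangle)=\langle a,u_i\rangle\,m_a(i), \tag{7}$$

where $m_a$ is the segment average of $\phi'$.

### 5.1 Leaky ReLU Case

**Theorem 1.** *The estimate (2) holds for all $0<\alpha\le1$ and $n\ge d\ge6$.*

By (7), a leaky ReLU distance is a sum of bounded functions $m_a^2$, with weights that are quadratic in $u_i$. The upper bound comes from a general result about such sums.

**Theorem 2.** *Let $0<\theta\le1$ and $V\ge d$, and let $\mathcal H\subset[\theta,1]^n$ have entropy dimension at most $V$. Let $\mathcal C$ be the cone of all finite sums $p=\sum_j\langle a_j,u\rangle^2h_j$ with $a_j\in\mathbb R^d$ and $h_j\in\mathcal H$. Then*

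$$\mathfrak R(\{p\wedge1:p\in\mathcal C\})\le C\sqrt{\frac{dV\log(2/\theta)}{\theta n}}.$$

To prove it, consider the families of products

$$\mathcal P_N=\Big\{\prod_{j=1}^N\big(1-\langle a_j,u\rangle^2h_j\big)_+\ :\ a_j\in\mathbb R^d,\ h_j\in\mathcal H\Big\}.$$

They increase with $N$, since $a_j=0$ gives a factor equal to one.

**Lemma 3.** *For every $p\in\mathcal C$ there are a Poisson variable $N$ of mean $d/\theta$ and a random $G\in\mathcal P_N$ such that*

$$p\wedge1=(-\log\mathbb EG)\wedge1 .$$

*Proof.* Discard the terms with $a_j=0$, and write $p_j=\langle a_j,u\rangle^2h_j$. Let $M=\sum_ja_ja_j^t$ and $q(i)=u_i^tMu_i$, so that $p\ge\theta q$.

Let $M^+$ be the pseudoinverse of $M$. The leverage scores $\tau_j=a_j^tM^+a_j$ are positive, and their sum is $\operatorname{rank}M\le d$. Since $a_j$ lies in the range of $M$, the Cauchy–Schwarz inequality gives

$$p_j\le\langle a_j,u\rangle^2\le\tau_jq. \tag{8}$$

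Let $N_j$ be independent Poisson variables of means $\tau_j/\theta$, and set

$$G=\prod_j\big(1-\theta p_j/\tau_j\big)_+^{N_j},$$

with $0^0=1$. Each factor has the required form, with the vector $\sqrt{\theta/\tau_j}\,a_j$. We append an independent Poisson number of factors equal to one, so that the total number $N$ of factors has mean $d/\theta$.

For $y\in[0,1]$ we have $\mathbb Ey^{N_j}=\exp(-(1-y)\tau_j/\theta)$. Therefore

$$-\log\mathbb EG=\sum_j\min(p_j,\tau_j/\theta).$$

At a coordinate where $\theta q\le1$, (8) shows that this sum equals $p$. At a coordinate where $\theta q>1$, (8) shows that the $j$-th minimum is at least $p_j/(\theta q)$. The sum is then at least $p/(\theta q)\ge1$, and also $p\ge1$. ∎

**Lemma 4.** *For $N\ge d$ and $0<\varepsilon\le1$,*

$$\log\mathcal N(\mathcal P_N,\varepsilon,L_1(P))\le CNV\log\frac{2}{\theta\varepsilon}.$$

Covering each factor separately would put $N$ inside the logarithm. We avoid this by first covering a $d\times d$ matrix that all the factors share. The proof is in Supplementary Material Section A.

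*Proof of Theorem 2.* By Lemma 3, $p\wedge1$ is an $e$-Lipschitz function of $\mathbb EG$. For fixed signs,

$$\langle\sigma,\mathbb EG\rangle\le\mathbb E_N\sup_{G'\in\mathcal P_{N+d}}\langle\sigma,G'\rangle,$$

and the right side does not depend on $p$. By (F3), Lemma 4 and (F2), the complexity is at most

$$C\,\mathbb E_N\sqrt{(N+d)V\log(2/\theta)/n}.$$

Jensen's inequality and $\mathbb EN=d/\theta$ finish the proof. ∎

Theorem 1 is derived in Section B, which also contains the lower bound.

### 5.2 General Case

**Theorem 5.** *Let $\phi$ be tame and $d\ge2$.*

*(a) Suppose that $\phi$ is bounded or that $s_+s_->0$. For $n\ge d$, set $r=\sqrt{\min(d,n/d)}$. Then*

$$\mathfrak R_n(\phi)\asymp_{\phi,T}(1+\omega(r))\sqrt{d/n}.$$

*(b) Otherwise, for all $n$ and $0<S<D$ there are $n$ pairs in the unit ball with the following property. For each subset of the pairs, some $\rho_A$ is at least $D$ on the subset and at most $S$ off it. In particular, $\mathfrak R_n(\phi)=1/2$ for all $n$.*

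**Corollary 6.** *Fix a tame $\phi$, a level $T$, and a sufficiently small $\varepsilon>0$. As a function of $d\ge2$, the sample size beyond which $\mathfrak R_n(\phi)\le\varepsilon$ is*

- *of order $d$, if $\phi$ is bounded or $s_+=s_-\ne0$;*
- *of order $d^2$, if $s_+s_->0$ and $s_+\ne s_-$;*
- *infinite in all other cases.*

*Proof.* In the first case $\omega(r)=o(r)$ as $r\to\infty$. In the second, $|s_+-s_-|\,r\le\omega(r)\le2Lr$. Now apply Theorem 5. ∎

For the upper bound in (a), we write $\phi=\phi_1+\phi_2$. The part $\phi_1$ has total variation $O(1+\omega(r))$, and the slope of $\phi_2$ is within $(1+\omega(r))/r$ of a constant. Theorem 2 and (6) control the contribution of $\phi_2$. The remainder has weights that are linear in $u_i$, and the next lemma shows that such weights cost no extra factor of $d$.

Define the cutoff $\chi(t)=\mathbb P(t\xi^2\le1)^4$ for $t\ge0$. It is positive and Lipschitz, and $\chi(t)\le\min(1,t^{-2})$.

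**Lemma 7.** *Let $\Psi\subset[-1,1]^n$ have entropy dimension at most $V$, where $V\ge d$. Consider all vectors*

$$\chi(q)\cdot\frac1k\sum_{j=1}^k\langle a_j,u\rangle\psi_j,\qquad\text{where } q=\frac1k\sum_{j=1}^k\langle a_j,u\rangle^2,$$

*with $k\ge1$, $a_j\in\mathbb R^d$ and $\psi_j\in\Psi$. Their Rademacher complexity is at most $C\sqrt{V/n}$.*

Lemma 7 is proved in Section C, and Theorem 5 in Section D. We end this section with three remarks.

**Remark 8 (Arbitrary learners).** The shattering constructions also limit every learning algorithm. Put the uniform distribution and random labels on $2n$ pairs from Theorem 5(b). Some $\rho_A$ then has zero margin loss. A learner with $n$ samples misses at least half of the labels, so its expected loss is at least $\frac14\min(1,\lambda(D-S))$. For $\phi_\alpha$ and $D/S\le2-\alpha^2$, the pairs of Section B give the same conclusion whenever $n\le cd^2\alpha^{-2}\log(2/\alpha)$.

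**Remark 9 (Multi-layer networks).** The features are arbitrary, so the upper bounds cover biases, and a last layer trained on top of any fixed network. They do not extend to two unrestricted layers. For $\alpha<1$ we have $t_+=(\phi_\alpha(t)+\alpha\phi_\alpha(-t))/(1-\alpha^2)$ and $\phi_\alpha(t_+)=t_+$. Thus two leaky ReLU layers simulate a ReLU layer, and Theorem 5(b) applies.

**Remark 10 (Normalization and margin).** The factor $1/k$ in (1) is essential to the bound of Kozdoba and Mannor. It plays no role in Theorem 1, by homogeneity. The Lipschitz condition on the loss, on the other hand, is needed. Letting $J\to\infty$ in Section B shows that thresholded leaky ReLU distances have infinite VC dimension when $\alpha<1$ and $d\ge6$.

## 6 Examples

The table gives the order of the effective dimension $n\,\mathfrak R_n(\phi)^2$ for $n\ge d^2$, with $\phi$ and $T$ fixed. Each entry follows from Theorem 5.

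| Activation | Order of $1+\omega(r)$, $r\ge2$ | Effective dimension |
|---|---|---|
| sigmoid, $\tanh$ | $1$ | $d$ |
| $t$, $\ t+\tanh t$, soft threshold | $1$ | $d$ |
| $t+\operatorname{arsinh}t$ | $\log r$ | $d\log^2d$ |
| $t+(1+t^2)^{\gamma/2}$, $\ 0<\gamma<1$ | $r^\gamma$ | $d^{1+\gamma}$ |
| leaky ReLU, $\ 0<\alpha<1$ | $r$ | $d^2$ |
| ReLU, softplus, ELU, GELU, absolute value, $\operatorname{arsinh}$ | not relevant | $n$ (no generalization) |

Every exponent between $1$ and $2$ occurs. The last row shows that smoothness and strict monotonicity do not suffice for generalization.

## 7 Conclusion

We have determined when single layer metric learning with a tame activation generalizes without any control of the weights, and at what rate. For the ReLU, some restriction on the weights, the width or the data is necessary. Any positive leak removes this need.

Two questions remain open. The constants in Theorem 5 depend on $\phi$ and $T$, and we have found this dependence only for the leaky ReLU. We have also not determined the optimal dependence of the generalization gap on the margin as $D/S\to1$.

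# Supplementary Material

## A Proof of Lemma 4

For $y\in\mathbb R^N$ and $h\in[\theta,1]^N$, let $F(y,h)=\prod_j(1-y_j^2h_j)_+$. Then $0\le F(y,h)\le\exp(-\theta\|y\|_2^2)$. All the factors lie in $[0,1]$, so for $\|y\|_2,\|y'\|_2\le R$,

$$|F(y,h)-F(y',h')|\le2R\|y-y'\|_2+\sum_j(y_j')^2|h_j-h_j'|. \tag{9}$$

Take $R^2=1/(\theta\varepsilon)$ and $\delta=\varepsilon/R^2=\theta\varepsilon^2$.

Let $G\in\mathcal P_N$. Factor the $N\times d$ matrix with rows $a_j^t$ as $UB$, where $U$ has $d$ orthonormal columns and $B\in\mathbb R^{d\times d}$. Then $G(i)=F(UBu_i,h(i))$, where $h(i)=(h_j(i))_{j\le N}$.

Let $v_B(i)$ be the projection of $Bu_i$ onto the ball of radius $R$. If $\|Bu_i\|_2>R$, then both $G(i)$ and $F(Uv_B(i),h(i))$ lie in $[0,e^{-1/\varepsilon}]$. Otherwise they are equal. Hence

$$|G(i)-F(Uv_B(i),h(i))|\le\varepsilon\qquad\text{for all }i. \tag{10}$$

We now approximate $B$, $U$ and the $h_j$, in this order.

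*The matrix $B$.* The length $\|v_B(i)\|_2/R$ is a monotone function of $\langle B^tB,u_iu_i^t\rangle$. By (F1), the lengths form a class of entropy dimension $O(d^2)$.

For the directions, write $\hat v=v/\|v\|_2$ and $\hat0=0$. Let $g$ be a standard Gaussian vector. A random hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$. Consequently, for all $v,v'$,

$$\|\hat v-\hat v'\|_2\le\pi\,\mathbb E\big|\mathbf 1\{\langle g,v\rangle>0\}-\mathbf 1\{\langle g,v'\rangle>0\}\big|.$$

The functions $(i,g)\mapsto\mathbf 1\{\langle B,gu_i^t\rangle>0\}$ also have entropy dimension $O(d^2)$. We cover them under the product of $P$ and the Gaussian measure. Combining the two covers gives a set of $(2/\delta)^{Cd^2}$ matrices that contains, for every $B$, some $B'$ with $P\|v_B-v_{B'}\|_2\le\delta R$.

*The matrix $U$.* By the volumetric bound, the $N\times d$ matrices with orthonormal columns have a $\delta$-net in operator norm of size $(3/\delta)^{Nd}$. Choose $U'$ in this net within $\delta$ of $U$. Set $y(i)=Uv_B(i)$ and $y'(i)=U'v_{B'}(i)$. Then $P\|y-y'\|_2\le2\delta R$.

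*The functions $h_j$.* Let $Q_j$ be the probability measure proportional to $(y_j')^2P$, or any probability measure if $y_j'=0$. It depends only on $B'$ and $U'$. Approximate $h_j$ by $h_j'$ from a $\delta$-cover of $\mathcal H$ in $L_1(Q_j)$. There are at most $(2/\delta)^{NV}$ choices in total, and

$$\sum_jP\big((y_j')^2|h_j-h_j'|\big)\le\delta\,P\|y'\|_2^2\le\delta R^2 .$$

By (9) and (10), $P|G-F(y',h')|\le\varepsilon+5\delta R^2=6\varepsilon$. Since $d\le\min(N,V)$, there are at most $(2/\delta)^{CNV}$ approximants. Rescaling $\varepsilon$ completes the proof. ∎

## B Proof of Theorem 1

**Upper bound for $\alpha\le1/2$.** By (7),

$$\rho_A=\sum_j\langle a_j/\sqrt k,u\rangle^2m_{a_j}^2.$$

The functions $m_a^2$ take values in $[\alpha^2,1]$ and have entropy dimension $O(d)$, by (F1). Apply Theorem 2 with $\theta=\alpha^2$, together with the trivial bound $\mathfrak R_n\le1$.

**Upper bound for $\alpha>1/2$.** Let $\nu_a$ be the segment average of $\mathbf 1\{t<0\}$, so that $m_a=1-(1-\alpha)\nu_a$. Set

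$$h_a=1-\frac{\nu_a(1+m_a)}{2(1+\alpha)}.$$

These functions take values in $[1/2,1]$ and have entropy dimension $O(d)$. They satisfy $m_a^2=1+2(1-\alpha^2)(h_a-1)$. Hence

$$\rho_A=q+2(1-\alpha^2)(p-q),\qquad q=\frac1k\sum_j\langle a_j,u\rangle^2,\qquad p=\frac1k\sum_j\langle a_j,u\rangle^2h_{a_j}.$$

Note that $q/2\le p\le q$. Let $\tilde\rho$ be the same expression with $q\wedge4$ and $p\wedge4$ in place of $q$ and $p$. Where $q\le4$ we have $\tilde\rho=\rho_A$. Where $q>4$, both are at least $4\alpha^2>1$. Thus $\rho_A\wedge1=\tilde\rho\wedge1$. By (F3), (6) and Theorem 2 with $\theta=1/2$,

$$\mathfrak R_n(\phi_\alpha)\le C\sqrt{d/n}+C(1-\alpha)\min(1,d/\sqrt n).$$

**Lower bound.** The pairs $(e_l,0)$, $l\le d$, are shattered with gap $1$ by single neurons $a\in\{0,1\}^d$. By (F4), this gives the first term of (2).

For the second term we use Theorem 1 of Csikós, Kupavskii and Mustafa (2018): *for $d_1\ge4$ and $J\ge1$, unions of $J$ halfspaces in $\mathbb R^{d_1}$ shatter some set of at least $c\,d_1J\log(2J)$ points.* (For $J=1$ this is the usual bound for halfspaces.)

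Take $d_2=\lfloor d/6\rfloor$, $d_1=d-1-d_2$ and $J=\lfloor\alpha^{-2}\rfloor$. Let $Y\subset\mathbb R^{d_1+1}$ be the shattered set, with a constant coordinate appended. Consider the pairs

$$\big((y,0),(y,e_l)\big),\qquad y\in Y,\quad l\le d_2 .$$

A subset of these pairs is given by sets $Y_1,\dots,Y_{d_2}\subset Y$. For each $l$, choose $w_{l1},\dots,w_{lJ}$ so that $y\in Y_l$ exactly when some $\langle w_{lj},y\rangle$ is positive. Since $Y$ is finite, we can perturb and rescale them so that $|\langle w_{lj},y\rangle|\ge1$ for all $y\in Y$.

Let $A$ have the $k=d_2J$ columns $\sqrt{k/2}\,(w_{lj},e_l)$. On the pair indexed by $(y,l)$, only the columns with index $l$ contribute, and

$$\rho_A=\frac{J\alpha^2}2+\frac{1-\alpha^2}2\,\#\{j:\langle w_{lj},y\rangle>0\}.$$

Since $J\alpha^2\le1$, the pairs are shattered with gap $(1-\alpha^2)/2$. Their number is at least $cd^2\alpha^{-2}\log(2/\alpha)$, so (F4) gives the second term of (2). ∎

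## C Proof of Lemma 7

Let $\mathcal I$ be the family of vectors

$$I(i)=\mathbf 1\{|\langle g_1,u_i\rangle|\le1,\ \dots,\ |\langle g_4,u_i\rangle|\le1\},\qquad g_1,\dots,g_4\in\mathbb R^d.$$

The cutoff $\chi(q)$ is an average of such vectors. An ordinary cover of $\mathcal I$ is not enough for us, because $q$ may be arbitrarily large at the few points where an approximant exceeds $I$. The next lemma provides approximants without this defect.

**Lemma 11.** *For $0<\eta\le1/4$ there are a probability measure $Q$ on $[n]$ and a map $I\mapsto w^I\in[0,1]^n$ with at most $\eta^{-Cd}$ values, such that for all $I\in\mathcal I$ and $q\in\mathcal M$,*

$$P\big(|w^I-I|\,q\big)\le9\eta\,\big(P(Iq^2)+Q(Iq^2)\big)^{1/2}.$$

*Proof.* By (F1) and (F2), there is a measure $Q$ on at most $Cd\eta^{-12}$ points with $|Pf-Qf|\le\eta^6$ for all $f$ of the form $|I-I'|$ or $I\cdot(\langle g,u\rangle^2\wedge1)$.

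Let $\Lambda(t)=\mathbb E(t\xi^2\wedge\eta^{-5})$, which is increasing. The inequality $s\wedge K\ge s-s^2/(4K)$ and $\mathbb E\xi^4=3$ give

$$t-\eta^5t^2\le\Lambda(t)\le t. \tag{11}$$

If $q$ has matrix $M$ and $g\sim N(0,\eta^5M)$, then $\Lambda(q)=\eta^{-5}\,\mathbb E(\langle g,u\rangle^2\wedge1)$. Therefore

$$|P(I\Lambda(q))-Q(I\Lambda(q))|\le\eta\qquad\text{for all }I\in\mathcal I,\ q\in\mathcal M. \tag{12}$$

Group the elements of $\mathcal I$ by their restrictions to the support of $Q$. Each $I$ is an intersection of eight halfspaces, so Sauer's lemma bounds the number of groups by $\eta^{-Cd}$. We construct one vector $w$ for each group.

Fix a representative $I'$ of the group, and let

$$\mathcal W=\{w:0\le w\le I',\ P(I'-w)\le4\eta^2\},\qquad\mathcal M'=\{q\in\mathcal M:Q(I'q)\le1\}.$$

Given $q\in\mathcal M'$, set $w=I'\,\mathbf 1\{q\le\eta^{-2}\}$. By (11) and (12), $P(I'\Lambda(q))\le1+\eta$ and $\Lambda(\eta^{-2})\ge\eta^{-2}/2$. Markov's inequality then shows that $w\in\mathcal W$. Again by (11) and (12),

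$$P(wq)\le P(I'\Lambda(q))+\eta\le Q(I'q)+2\eta .$$

The function $P(wq)-Q(I'q)$ is affine in each of $w$ and $q$. The set $\mathcal W$ is compact and convex, and $\mathcal M'$ is convex. By the minimax theorem (Sion, 1958), a single $w\in\mathcal W$ satisfies

$$P(wq)\le Q(I'q)+2\eta\qquad\text{for all }q\in\mathcal M'. \tag{13}$$

Set $w^I=w$ for every $I$ in the group.

By homogeneity, it remains to show that $P(|w-I|q)\le9\eta$ whenever $P(Iq^2)+Q(Iq^2)\le1$. For such $q$ we have $Q(I'q)=Q(Iq)\le1$, so (13) applies. By (11) and (12),

$$Q(Iq)\le Q(I\Lambda(q))+\eta^5\le P(Iq)+2\eta.$$

Hence $P((w-I)q)\le4\eta$.

In the other direction, $(I-w)_+\le I$, and

$$P(I-w)_+\le P|I-I'|+P(I'-w)\le5\eta^2.$$

The Cauchy–Schwarz inequality gives $P((I-w)_+q)\le\sqrt5\,\eta$. Since $|w-I|=(w-I)+2(I-w)_+$ and $4+2\sqrt5<9$, the lemma follows. ∎

*Proof of Lemma 7.* Apply Lemma 11 with $\eta=4^{-l}$, $l\ge1$, to obtain $w_l^I$, and set $w_0^I=0$. The increments $\Delta_l^I=w_l^I-w_{l-1}^I$ take at most $e^{Cdl}$ values as $I$ varies.

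Let $\mathcal A_l$ consist of the products $y\psi$, where $\psi\in\Psi$ and $y$ lies in the unit ball of one of the subspaces $\{\Delta_l^I\langle a,u\rangle:a\in\mathbb R^d\}$. To cover $\mathcal A_l$ in $\ell_2$, first choose the subspace. Then choose $y'$ from an $\varepsilon/2$-net of its unit ball. Finally, cover $\Psi$ to accuracy $\varepsilon^2/8$ in $L_1$ of the probability measure proportional to $(y')^2$. This gives

$$\log\mathcal N(\mathcal A_l,\varepsilon,\ell_2)\le CVl\log(2/\varepsilon).$$

By (F2), $Z_l=\sup_{f\in\mathcal A_l}|\langle\sigma,f\rangle|$ satisfies $\mathbb EZ_l\le C\sqrt{Vl}$.

Now fix the $a_j$ and $\psi_j$. Let $I$ be generated by four independent vectors with law $N(0,\frac1k\sum_ja_ja_j^t)$. Then $\mathbb E_II=\chi(q)$, so $\mathbb E_IIq\le1$ and $\mathbb E_IIq^2\le1$ at every coordinate. With Lemma 11 and Jensen's inequality, this gives

$$\mathbb E_IP(|w_l^I-I|\,q)\le13\cdot4^{-l}\qquad\text{for all }l\ge0 .$$

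Since $(\Delta_l^I)^2\le|w_l^I-I|+|w_{l-1}^I-I|$, we get $\mathbb E_IP((\Delta_l^I)^2q)\le65\cdot4^{-l}$.

Lemma 11 also shows that $w_l^I(i)\to I(i)$ wherever $q(i)>0$. At the other coordinates, every $\langle a_j,u_i\rangle$ vanishes. We may therefore expand $I$ in increments:

$$\begin{aligned}
\Big\langle\sigma,\ \chi(q)\frac1k\sum_j\langle a_j,u\rangle\psi_j\Big\rangle
&=\mathbb E_I\sum_{l\ge1}\frac1k\sum_j\big\langle\sigma,\ \Delta_l^I\langle a_j,u\rangle\psi_j\big\rangle\\
&\le\sum_{l\ge1}Z_l\ \mathbb E_I\frac1k\sum_j\big\|\Delta_l^I\langle a_j,u\rangle\big\|_2\\
&\le\sum_{l\ge1}Z_l\sqrt{n\,\mathbb E_IP\big((\Delta_l^I)^2q\big)}\ \le\ 9\sqrt n\sum_{l\ge1}2^{-l}Z_l .
\end{aligned}$$

The last expression does not depend on $k$, $a_j$ or $\psi_j$. Its expectation is at most $C\sqrt{Vn}$. ∎

## D Proof of Theorem 5

In this section, constants may depend on $\phi$.

### D.1 Upper bound in (a)

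A bounded tame $\phi$ is piecewise monotone, and so has bounded variation. Then $\rho_A$ lies in a constant multiple of the convex hull of a class of entropy dimension $O(d)$. Facts (F2) and (F3) give the bound $C\sqrt{d/n}$.

Now let $s_+s_->0$. Outside a bounded interval, $\phi'$ has a constant sign and is bounded away from zero. Hence $|\phi(t)-\phi(t')|\ge c|t-t'|-C$. Setting $q=\frac1k\sum_j\langle a_j,u\rangle^2$, we get $q\le C(1+\rho_A)$. Thus there is a constant $K$ such that

$$\rho_A\ge1\quad\text{wherever}\quad q\ge K/2. \tag{14}$$

*Splitting the activation.* Set $W=1+\omega(r)$ and $\kappa=W/r$. Since $r\ge1$, we have $\kappa\le1+2L$. Let $\phi_2'$ be $\phi'$ clipped to $[s_+-\kappa,s_++\kappa]$, and let $\phi_1(t)=\int_0^t(\phi'-\phi_2')$. Note that $|\phi_2'|\le L$.

Letting $t'\to\infty$ in (3) shows that $|\int(\phi'-s_+)|\le\omega(r)<W$ on every interval of length at most $r$. Each of the sets $\{\phi'-s_+>\kappa\}$ and $\{\phi'-s_+<-\kappa\}$ is a union of at most $C$ intervals. Each of these intervals is shorter than $r$, because $\kappa r=W$. It therefore contributes at most $W$ to $\int|\phi'-\phi_2'|$. So $\phi_1$ has total variation at most $CW$.

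*Splitting the distance.* Let $\tilde m_a$ be the segment average of $\phi_2'$. By (7), the contribution of a neuron $a$ is

$$\langle a,u\rangle^2m_a^2=\langle a,u\rangle\,(m_a+\tilde m_a)\big(\phi_1(\langle a,x\rangle)-\phi_1(\langle a,x'\rangle)\big)+\langle a,u\rangle^2\tilde m_a^2 .$$

Define $\psi_a$ and $h_a$ by

$$(m_a+\tilde m_a)\big(\phi_1(\langle a,x\rangle)-\phi_1(\langle a,x'\rangle)\big)=C_1W\psi_a,$$

$$(\tilde m_a-s_+)(\tilde m_a+s_+)=8L\kappa\,(h_a-\tfrac34).$$

For a large enough constant $C_1$, $\psi_a$ takes values in $[-1,1]$. The function $h_a$ takes values in $[1/2,1]$.

The functions $\phi'$, $\phi_2'$, $\phi_1/W$ and $(\phi_2'-s_+)/\kappa$ have supremum and variation at most $C$, uniformly in $r$. For the last of them, this holds because it is piecewise monotone with values in $[-1,1]$. By (F1), the classes $\{\psi_a\}$ and $\{h_a\}$ have entropy dimension at most $Cd$.

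Averaging over the neurons gives

$$\rho_A=\rho_1+(s_+^2-6L\kappa)\,q+8L\kappa\,p,$$

where

$$\rho_1=\frac{C_1W}k\sum_j\langle a_j,u\rangle\psi_{a_j},\qquad p=\frac1k\sum_j\langle a_j,u\rangle^2h_{a_j}.$$

Here $p\le q$. Also $|\rho_1|\le L^2q$, since $|m_a^2-\tilde m_a^2|\le L^2$.

*Combining the terms.* Put

$$f_1=q\wedge K,\qquad f_2=\kappa\,(p\wedge K),\qquad f_3=\chi(q)\rho_1,$$

so that $|f_3|\le L^2$. The function

$$\tilde\rho=\frac{f_3}{\chi(f_1)}+(s_+^2-6L\kappa)f_1+8Lf_2$$

equals $\rho_A$ wherever $q\le K$. We claim that

$$\rho_A\wedge1=\max\{\tilde\rho\wedge1,\ 2f_1/K-1\}.$$

For $q\le K/2$ the second entry is not positive. For $K/2\le q\le K$ the first entry equals $1$, by (14). For $q\ge K$ the second entry equals $1$. This proves the claim.

Thus $\rho_A\wedge1$ is a $C$-Lipschitz function of $(f_1,f_2,f_3)\in[0,K]\times\mathbb R\times[-L^2,L^2]$. We bound the three classes by (6), Theorem 2 and Lemma 7, respectively. By (F3),

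$$\mathfrak R_n(\phi)\le C\Big(\sqrt{d/n}+\kappa\min(1,d/\sqrt n)+W\sqrt{d/n}\Big).$$

Since $\min(1,d/\sqrt n)=r\sqrt{d/n}$, this is at most $CW\sqrt{d/n}$.

### D.2 Lower bound in (a)

Choose $t$ with $\phi(t)\ne\phi(0)$. Single neurons $a\in\{0,t\}^d$ shatter the pairs $(e_l,0)$ with a constant gap, so $\mathfrak R_n(\phi)\ge c\sqrt{d/n}$. This suffices if $\phi$ is bounded or if $\omega(r)\le8L$. Assume therefore that $s_+s_->0$ and $\omega(r)>8L$.

Choose $z\le r$ so that the range of $t\mapsto\phi(t+z)-\phi(t)$ is an interval of length $\mu>\omega(r)/2$. This interval lies in $[-Lz,Lz]$, which forces $z>2$. Its closure contains $s_+z$.

Let $y$ be the supremum of the absolute values in this interval. Then $y\ge\max(|s_+|z,\mu/2)$. By continuity, there are $t_0,t_1$ at which $|\phi(t+z)-\phi(t)|$ equals $y_0=y-3\mu/8$ and $y_1=y-\mu/8$, respectively. We have

$$y_1^2-y_0^2=\frac\mu4\Big(2y-\frac\mu2\Big)\ge\frac{\mu y}4\ge c\,z\,\omega(r).$$

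Let $d_2=\lfloor z^2/2\rfloor\le d/2$ and $d_1=d-d_2$. In $\mathbb R^{d_1}\times\mathbb R^{d_2}$, consider the pairs $((e_l,0),(e_l,e_j))$ for $l\le d_1$ and $j\le d_2$. Given any array $t_{lj}\in\{t_0,t_1\}$, take the columns

$$a_j=\Big(\sum_lt_{lj}e_l,\ ze_j\Big),\qquad j\le d_2,$$

and add zero columns until $k=\lceil(1+L^2)z^2\rceil$.

On the pair indexed by $(l,j)$, only $a_j$ contributes. There $\rho_A$ equals $y_0^2/k$ or $y_1^2/k$, according to $t_{lj}$, and both values are at most $1$. So $d_1d_2\ge z^2d/8$ pairs are shattered with gap at least $c\,\omega(r)/z$. Since $d_1d_2\le r^2d\le n$, (F4) gives $\mathfrak R_n(\phi)\ge c\,\omega(r)\sqrt{d/n}$.

### D.3 Proof of (b)

Here $\phi$ is unbounded and $s_+s_-\le0$. It suffices to work in $\mathbb R^2$. We may also ignore the norms of the features, since shrinking the features and enlarging $A$ by the same factor preserves $\rho_A$. Let $\Gamma\subset[n]$ be the subset to be realized.

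*Case 1: $s_+=s_-=0$.* Choose $z$ with $(\phi(z)-\phi(0))^2\ge nD$. For a large $R$, set

$$x_i=(1,i),\qquad x_i'=(1,i+z/R),\qquad a_j=R\,(-j,1).$$

The increment of neuron $j$ on pair $i$ is $\phi(R(i-j)+z)-\phi(R(i-j))$. For $i=j$ its square is at least $nD$. For $i\ne j$ it tends to zero as $R\to\infty$. Take the columns $a_j$, $j\in\Gamma$, and add zero columns until $k=n$. For large $R$ this works for every $\Gamma$.

*Case 2: $(s_+,s_-)\ne(0,0)$.* Let $\phi_\infty(t)=\lim_{R\to\infty}\phi(Rt)/R$. It equals $s_+t$ for $t\ge0$ and $s_-t$ for $t<0$. Since $s_+s_-\le0$, there are $t_0\ne t_1$ with $\phi_\infty(t_0)=\phi_\infty(t_1)$. Since one of the slopes is nonzero, there is a shift $z$ with

$$\gamma=|\phi_\infty(t_1+z)-\phi_\infty(t_0+z)|>0 .$$

For a small $\eta>0$, set

$$x_i=(t_0\eta^{-i},z\eta^i),\qquad x_i'=(t_1\eta^{-i},z\eta^i),\qquad a_j=(\eta^j,\eta^{-j}).$$

Under $\phi_\infty$, the absolute increment of neuron $j$ on pair $i$ is

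$$\big|\phi_\infty(t_1\eta^{j-i}+z\eta^{i-j})-\phi_\infty(t_0\eta^{j-i}+z\eta^{i-j})\big|.$$

For $j=i$ it equals $\gamma$. For $j>i$ it is at most $L|t_1-t_0|\eta$. For $j<i$ it is at most $2L|z|\eta$, because homogeneity gives $\phi_\infty(t_0\eta^{j-i})=\phi_\infty(t_1\eta^{j-i})$.

Hence, for small $\eta$ and every $\Gamma$, the quantity

$$\frac{2D}{\gamma^2}\sum_{j\in\Gamma}\big(\phi_\infty(\langle a_j,x_i\rangle)-\phi_\infty(\langle a_j,x_i'\rangle)\big)^2$$

is at least $2D$ for $i\in\Gamma$ and at most $S/2$ for $i\notin\Gamma$.

Let $A$ have the columns $\gamma^{-1}\sqrt{2Dk}\,a_j$ for $j\in\Gamma$, together with $k-|\Gamma|$ zero columns. As $k\to\infty$, $\rho_A(x_i,x_i')$ converges to the displayed quantity. So a large finite $k$ realizes $\Gamma$.

In both cases, taking $D=T$ and letting $S\to0$ gives $\mathfrak R_n(\phi)=1/2$. ∎
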